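# Nonlinear Reprojection Doubles the Convergence Order of Koopman Realizations of Sampled Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koopman-based predictive controllers often propagate a lifted state for one step and then read off its $n$ state coordinates. This uses only $n$ of the $N$ rows of the Koopman matrix. We determine how much accuracy the whole matrix contains. We consider sampled control-affine systems on a cube, vector fields with a known $C^s$ bound, noise-free data, and plant-independent dictionaries. For the constant-input flow maps, every linear read-out has a worst-case uniform error of order at least $N^{-s/n}$. We construct a dictionary and a smooth nonlinear reprojection with error $O(N^{-2s/n})$. The realization is computed from the ordinary least-squares Koopman matrix and the Gram matrix. No dictionary and no use of these matrices gives a better worst-case order. The construction needs $O(N^2)$ gridded or $O(N^2\log N)$ random samples, so the lifting dimension is about the square root of the sample size. For $s=1$ and each fixed plant, random Fourier features with a closest-point reprojection attain the same order with high probability, up to a logarithmic factor. For $s\ge2$, the predictor has a proportional error bound. For large $N$, it inherits a robust control contraction metric from the control-affine interpolant of the plant, if one exists. The learning contribution to the tube then decays at the doubled order, while the error from interpolating in the input remains.

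## I. Introduction

A predictive controller for an unknown plant needs a learned predictor and a bound on its error. The bound determines how far the constraints must be tightened. It is therefore important to know the best accuracy that a model of a given size can deliver.

*Bilinear Koopman Realizations and Reprojection:* Extended dynamic mode decomposition (EDMD) [3] lifts the state by $N$ observables and fits an $N\times N$ matrix by least squares. SafEDMD [2] fits one matrix for each of several constant inputs and interpolates them. Predictions of such a model need not be lifts of any state. Higuchi and Sato [1] therefore keep the state coordinates of each prediction and lift them again. On this predictor they build a tube-based model predictive controller (TMPC) with a robust control contraction metric (RCCM). They leave open the cost of large lifting maps, in particular for kernel realizations, whose dimension grows with the number of samples.

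*The Discarded Rows:* Coordinate reprojection is the same as regressing the successor state on the dictionary. The other $N-n$ rows, which distinguish a Koopman model from ordinary regression, have no effect on the prediction. We ask what these rows are worth. For a suitable dictionary, they double the order of convergence.

*Related Work:* Error bounds for EDMD are available for finite elements [6], kernels [7], [8], and other approximation spaces [9]; see the overview [4]. They concern linear approximation of propagated observables. The tubes in [1] and [10] are likewise built from a bound on the lifted residual. Closest-point reprojections were studied in [5], where their error is controlled by the lifted approximation error. Theorem 2 shows that the lifted residual cannot decay faster than $N^{-s/n}$ in the worst case. A faster rate thus needs an analysis that bypasses it.

That $N$ features can carry about $N^2$ items is known elsewhere. It appears in associative memories [11], [12], sparse matrix sketching [13], nested sensor arrays [14], and neural network approximation [15]. We borrow the two-scale and matched-filter ideas from these areas. We also use standard local polynomial estimates [17] and the Borsuk–Ulam argument for nonlinear widths [16]. To our knowledge, the sharp rate for Koopman matrices is new.

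*Contributions:* Under the assumptions of Section II, we prove the following.

- A two-scale dictionary and a fixed smooth reprojection approximate the constant-input flow maps to order $N^{-2s/n}$, and their Jacobians to order $N^{-2(s-1)/n}$ (Theorem 1).
- Both orders are optimal in the worst case. Linear read-outs, and all read-outs of locally supported single-scale dictionaries, are limited to $N^{-s/n}$ (Theorem 2).
- For $s=1$, Gaussian random Fourier features give the error $O((\log N/N)^{2/n})$ with high probability for each fixed plant (Theorem 3).
- For $s\ge2$ and large $N$, the predictor meets the hypotheses of the TMPC in [1] whenever the control-affine interpolant of the plant has an RCCM (Corollary 1).

**Table I. Uniform error of the constant-input predictors**

| Method | Read-out | Dimension for $d$ samples | Error order |
|---|---|---|---|
| [1], any dictionary | Coordinates | Free | At best $N^{-s/n}$ |
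| Kernel EDMD [7], [8] | Linear | $d$ | At best $N^{-s/n}$ |
| Theorem 1 | Smooth nonlinear | $O(\sqrt d)$ | $N^{-2s/n}$, optimal |
| Theorem 3, $s=1$ | Closest point | $O(\sqrt d\log d)$ | $(\log N/N)^{2/n}$ |

The gain concerns the lifting dimension. We do not improve on the sample complexity of nonparametric regression, and our constants grow at least exponentially with $n$.

*Organization:* Section II gives the setting. Section III constructs the predictor and applies it to TMPC. Section IV treats lower bounds and random features.

*Notation:* We write $|\cdot|$ for the maximum norm and $\|\cdot\|$ for the Euclidean norm. Diameters refer to $|\cdot|$. The pseudoinverse of $A$ is $A^+$. Unless stated otherwise, $c,C>0$ are constants that depend only on $n,m,s,R,T_s,U$ below and may change between lines.

## II. Preliminaries

### A. Problem Setup

Consider the unknown system

$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad u\in U\subset\mathbb R^m .$$

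The set $U$ is compact and contains $0$ and the unit vectors $e_i$. The region of interest is $X=[-1,1]^n$. For an integer $s\ge1$ and $R>0$, let $\mathcal P_s$ be the class of $C^s$ plants with $f(0)=0$ for which the entries of $f,g$ and their partial derivatives up to order $s$ are bounded by $R$ on $\mathbb R^n$.

Let $F(x,u)$ be the state reached after holding $u$ for the sampling time $T_s$. Put $F_0=F(\cdot,0)$ and $F_i=F(\cdot,e_i)$. Fix the integer $L=\lceil e^{2nRT_s}\rceil$ and put $Y=[-L,L]^n$. Grönwall's inequality, applied forward and backward in time, gives

$$L^{-1}|x-x'|\le|F_i(x)-F_i(x')|\le L|x-x'|,\qquad F_i(X)\subset Y. \tag{1}$$

The derivatives of $F_i$ of orders $1,\dots,s$ are bounded by $C$.

The control-affine interpolant of the plant is

$$F^{\rm aff}(x,u)=F_0(x)+\sum_{i=1}^m u_i\big(F_i(x)-F_0(x)\big). \tag{2}$$

Fix $b\ge0$ such that $\|F-F^{\rm aff}\|\le b\|u\|$ on $X\times U$. Since $\partial_uF=T_sg+O(T_s^2)$, one can take $b=O(T_s^2)$ as $T_s\to0$. This constant does not depend on the dictionary or the data.

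### B. Koopman Matrices and Reprojection

A dictionary is a continuous map $\Phi:\mathbb R^n\to\mathbb R^N$ whose entries include $1,x_1,\dots,x_n$. It may depend on the class $\mathcal P_s$ but not on the plant.

For each $i\in\{0,\dots,m\}$, we have sites $x^j\in X$ and successors $y^j=F_i(x^j)$, $j=1,\dots,d$. With $\mathbf X=[\Phi(x^j)]_j$ and $\mathbf Y=[\Phi(y^j)]_j$, the EDMD matrix and the Gram matrix are

$$K_i=\mathbf Y\mathbf X^+,\qquad G_i=\mathbf X\mathbf X^\top .$$

SafEDMD omits the constant regressor for $i=0$. We keep it and enforce the equilibrium afterwards.

We have $K_iG_i=\mathbf Y\mathbf X^\top$. Thus, for $\psi=v^\top\Phi$ and $\varphi=v'^\top\Phi$, the two matrices determine the pairing

$$[\psi,\varphi]:=v^\top K_iG_iv'=\sum_{j=1}^d\psi(y^j)\varphi(x^j). \tag{3}$$

A *reprojection rule* is any map from $(K_0,\dots,K_m)$ to predictors $\hat F_0,\dots,\hat F_m$ on $X$. It may use the dictionary and the sites, but it sees the successors only through the $K_i$. The predictors are combined as in (2). The predictor of [1] has this form with $\hat F_i=\Pi K_i\Phi$, where $\Pi$ selects the state coordinates.

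*Balanced Sites:* Let $1/h$ be an integer and $\sigma=8ns^2$. Partition $X$ into $J=(2\sigma/h)^n$ cubes of side $h/\sigma$, called cells. The sites are *$h$-balanced* if, for some $q\ge1$, every cell contains between $q$ and $3q$ of them.

This condition can be checked from the data. A grid with $d=J$ sites satisfies it. By Chernoff's bound, uniform i.i.d. sites satisfy it for all $m+1$ inputs with probability at least $1-\beta$ if

$$d\ge12J\log\big(2(m+1)J/\beta\big). \tag{4}$$

### C. Tube-Based MPC

Let $Z\subset X\times U$ be compact and defined by finitely many $C^1$ inequalities that are strict at the origin. Let $\hat F$ be a $C^1$ control-affine predictor with $\hat F(0,0)=0$. Suppose that

$$\|F(x,u)-\hat F(x,u)\|\le c_x\|\Psi(x)\|+c_u\|u\|\quad\text{on }Z, \tag{5}$$

where $\Psi$ is $C^1$ and $\Psi(0)=0$. For $\xi_1,\xi_2,\xi_3$ in Euclidean unit balls, put

$$F_\xi(x,u)=\hat F(x,u)+\big(c_x\Psi(x)^\top\xi_1+c_uu^\top\xi_2\big)\xi_3 .$$

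An RCCM with rate $\rho\in(0,1)$ consists of a continuous gain $H(x)$ and a $C^1$ metric $M$ with $0\prec\alpha_1I\preceq M\preceq\alpha_2I$ on $\mathbb R^n$. On $Z$ and for all $\xi$, they satisfy

$$A_\xi^\top M(F_\xi)A_\xi\preceq(1-\rho)M(x),\qquad A_\xi=\partial_xF_\xi+\partial_uF_\xi\,H(x). \tag{6}$$

We use the following result of [1, Sec. III]. Under (5) and (6), the TMPC given there, with its explicit terminal ingredients, is recursively feasible, satisfies the constraints $Z$, and exponentially stabilizes the origin on its initially feasible set. Along a nominal trajectory $(\bar x_k,\bar u_k)$, its tube radius obeys

$$\delta_{k+1}=\sqrt{1-\rho}\,\delta_k+\sqrt{\alpha_2}\big(c_x\|\Psi(\bar x_k)\|+c_u\|\bar u_k\|\big). \tag{7}$$

In [1], $\Psi$ is the nonconstant part of the lifting map. The proofs use only that it is $C^1$ and vanishes at the origin.

## III. Proposed Method

Fine periodic observables locate a site precisely, but only up to a period. Coarse observables locate its successor roughly. By (1), sites that differ by a period have well-separated successors. Pairing the two families in (3) therefore removes the ambiguity.

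Until Theorem 1, we fix an input index $i$, write $F$ for $F_i$, and assume that the sites are $h$-balanced.

### A. Two-Scale Dictionary

Fix a smooth function $\theta$ that is positive on $(-1,1)^n$, vanishes elsewhere, and whose integer translates sum to one. For an integer $P\ge2$, put

$$\Delta=1/P,\qquad h=1/P^2,\qquad \ell=13L^2 .$$

The coarse nodes are $\mathcal A=\Delta\mathbb Z^n\cap Y$, with $\theta_a(x)=\theta((x-a)/\Delta)$. The fine nodes are $\mathcal N=h\mathbb Z^n\cap X$, with $\vartheta_\nu(x)=\theta((x-\nu)/h)$. These families sum to one on $Y$ and on $X$, respectively.

For $\nu\in\mathcal N$ and a multi-index $\alpha$, define

$$\chi_{\nu,\alpha}(x)=\sum_{k\in\mathbb Z^n}\theta(t_k)\,t_k^\alpha,\qquad t_k=\frac{x-\nu-k\ell\Delta}{h}.$$

The summands have disjoint supports. The function depends on $\nu$ only modulo $\ell\Delta$, so there are at most $(\ell P)^n$ such functions for each $\alpha$.

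The dictionary $\Phi$ consists of

$$1,\qquad x,\qquad \theta_a(x),\qquad \theta_a(x)\,x,\qquad \chi_{\nu,\alpha}(x), \tag{8}$$

for $a\in\mathcal A$ and all $\alpha$ of degree at most $2s-2$. Its size is at most

$$1+n+(n+1)(2LP+1)^n+\binom{n+2s-2}{n}(\ell P)^n\le C_0P^n,$$

whereas the number of fine nodes is of order $P^{2n}$.

### B. Reprojection Design

Fix a smooth $w:\mathbb R^n\to[0,1]$ with $w(t)=1$ for $|t|\le6L$ and $w(t)=0$ for $|t|\ge6L+1$. For a lifted vector $z$, let $z_x$ and $z_a$ be the blocks belonging to the observables $x$ and $\theta_a(x)x$. Define

$$\pi(z)=\sum_{a\in\mathcal A}w\Big(\frac{a-z_x}{\Delta}\Big)z_a,\qquad
W_y(y')=\sum_{a\in\mathcal A}w\Big(\frac{a-y}{\Delta}\Big)\theta_a(y'). \tag{9}$$

The state coordinates now only select which other rows are read. For $y\in Y$, we have $\pi(\Phi(y))=W_y(y)\,y=y$.

**Lemma 1.** Let $x,x'\in X$ and $y,y'\in Y$ satisfy $|y-F(x)|\le2L\Delta$ and $|y'-F(x')|\le2L\Delta$. Then

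$$W_y(y')=\begin{cases}1,&|x-x'|\le h,\\0,&|x-x'|\ge\ell\Delta-h.\end{cases}$$

*Proof.* Only nodes with $|a-y'|<\Delta$ contribute to $W_y(y')$.

In the first case, (1) gives $|y-y'|\le5L\Delta$. All contributing nodes satisfy $|a-y|\le6L\Delta$, so $W_y(y')=\sum_a\theta_a(y')=1$.

In the second case,

$$|y-y'|\ge(\ell-1)\Delta/L-4L\Delta\ge(9L-1)\Delta\ge(6L+2)\Delta .$$

All contributing nodes satisfy $|a-y|\ge(6L+1)\Delta$, so $W_y(y')=0$. ∎

The windows are positioned by the coarse predictor

$$\eta(x)=\sum_{a\in\mathcal A\cap X}\theta_a(x)\,\frac{[\mathrm{id},\theta_a]}{[1,\theta_a]}, \tag{10}$$

where (3) is applied componentwise. The denominators are positive because the sites are balanced. For $x\in X$, the value $\eta(x)$ is a convex combination of successors of sites within $2\Delta$ of $x$. Hence

$$\eta(x)\in Y,\qquad|\eta(x)-F(x)|\le2L\Delta. \tag{11}$$

### C. Error-Aware Predictor

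For $\nu\in\mathcal N$, consider the local regression problem

$$p_\nu=\operatorname*{arg\,min}_{\deg p\le s-1}\ \sum_j\vartheta_\nu(x^j)\,\|y^j-p(x^j)\|^2. \tag{12}$$

**Lemma 2.** The minimizer is unique. On the support of $\vartheta_\nu$, it satisfies $|D^k(p_\nu-F)|\le Ch^{s-k}$ for $k=0,1$.

*Proof.* We argue for each component. Let $Q\subset X$ be a cube of side $h/2$ with vertex $\nu$. It is a union of cells, and $\vartheta_\nu\ge c$ on it.

For a polynomial $p$ of degree at most $s-1$, Markov's inequality gives $|\partial_kp|\le(4s^2/h)\max_Q|p|$ on $Q$ for every coordinate $k$. By the choice of $\sigma$, we have $|p|\ge\frac12\max_Q|p|$ on a cell of $Q$ that contains a maximum point. Therefore

$$\sum_j\vartheta_\nu(x^j)p(x^j)^2\ge cq\max_Q|p|^2. \tag{13}$$

This proves uniqueness.

Let $T$ be the Taylor polynomial of $F$ at $\nu$ of degree $s-1$. Then $p_\nu-T$ is the weighted orthogonal projection of $F-T$. At most $3q(2\sigma)^n$ sites have positive weight, and $|F-T|\le Ch^s$ at each of them. Thus (13) gives $\max_Q|p_\nu-T|\le Ch^s$.

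Equivalence of norms on polynomials in $(x-\nu)/h$ yields $|D^k(p_\nu-T)|\le Ch^{s-k}$ on the support of $\vartheta_\nu$. Taylor's theorem gives the same bound for $F-T$. ∎

**Proposition 1.** All polynomials $p_\nu$ can be computed from $K_i$ and $G_i$.

*Proof.* The function $\eta$ is computed from (3). Put $W=W_{\eta(\nu)}$ and $t_j=(x^j-\nu)/h$. Both $W$ and the components of $W\cdot\mathrm{id}$ lie in the span of (8).

If $\chi_{\nu,\alpha}(x^j)\ne0$, then $|x^j-\nu|<h$ or $|x^j-\nu|>\ell\Delta-h$. By (11) and Lemma 1, $W(y^j)$ equals one in the first case and zero in the second. Consequently,

$$[W,\chi_{\nu,\alpha}]=\sum_j\vartheta_\nu(x^j)\,t_j^\alpha,\qquad
[W\cdot\mathrm{id},\chi_{\nu,\alpha}]=\sum_j\vartheta_\nu(x^j)\,t_j^\alpha\,y^j. \tag{14}$$

For degrees up to $2s-2$, these numbers include the matrix and the right-hand side of the normal equations of (12). ∎

We now assemble a realization in the same lifted space. Write $p_\nu(x)=\sum_\alpha c_{\nu,\alpha}((x-\nu)/h)^\alpha$. Then $\bar p_\nu=\sum_\alpha c_{\nu,\alpha}\chi_{\nu,\alpha}$ is the periodization of $\vartheta_\nu p_\nu$. Put

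$$z_x=\eta(x),\qquad z_a=\sum_{\nu\in\mathcal N}\theta_a(\eta(\nu))\,\bar p_\nu(x). \tag{15}$$

Both expressions are linear in $\Phi(x)$. They define the corresponding rows of a matrix $\tilde K_i$. Its other rows are copied from $K_i$.

**Proposition 2.** For $x\in X$, it holds that $\pi(\tilde K_i\Phi(x))=\sum_{\nu\in\mathcal N}\vartheta_\nu(x)p_\nu(x)$.

*Proof.* By (9) and (15),

$$\pi(\tilde K_i\Phi(x))=\sum_{\nu\in\mathcal N}W_{\eta(x)}(\eta(\nu))\,\bar p_\nu(x).$$

If $|x-\nu|<h$, Lemma 1 shows that the weight is one, and $\bar p_\nu(x)=\vartheta_\nu(x)p_\nu(x)$. Any other node with $\bar p_\nu(x)\ne0$ satisfies $|x-\nu|>\ell\Delta-h$, so its weight is zero. ∎

**Theorem 1.** For every $N\ge2^nC_0$, there are a scale $h$ with $cN^{-2/n}\le h\le CN^{-2/n}$, a smooth dictionary $\Phi$ with at most $N$ observables, and a smooth map $\pi$ with $\pi\circ\Phi=\mathrm{id}$ on $Y$. They are independent of the plant and the data and have the following property.

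For every plant in $\mathcal P_s$ and all $h$-balanced sites, the matrices $\tilde K_i$ computed from $(K_i,G_i)$ satisfy

$$\sup_{X}\big|D^k\big(\pi(\tilde K_i\Phi)-F_i\big)\big|\le CN^{-2(s-k)/n},\qquad k=0,1,\quad i=0,\dots,m. \tag{16}$$

A grid of $O(N^2)$ sites suffices. With probability at least $1-\beta$, so do $d\ge CN^2\log(N/\beta)$ uniform i.i.d. sites per input.

*Proof.* Take $P=\lfloor(N/C_0)^{1/n}\rfloor$. By Proposition 2, the error on $X$ equals $\sum_\nu\vartheta_\nu(p_\nu-F_i)$. At most $2^n$ summands are active at any point, and $|D\vartheta_\nu|\le C/h$. Lemma 2 bounds the $k$th derivative by $Ch^{s-k}$. The sample sizes follow from $J=O(N^2)$ and (4). ∎

*Remark 1.* The vector $\tilde K_i\Phi(x)$ is not meant to approximate $\Phi(F_i(x))$. It superposes predictions for all periodic copies of $x$ in $X$, and $\pi$ selects the right one. The numbers of nonzero observables at a point and of blocks read by $\pi$ are bounded independently of $N$. So is the cost of evaluating the predictor.

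### D. Application to TMPC

Put $\hat F_i=\pi(\tilde K_i\Phi)$ for $i\ge1$ and

$$\hat F_0(x)=\pi(\tilde K_0\Phi(x))-\pi(\tilde K_0\Phi(0)).$$

Let $\hat F$ be their combination as in (2), and let $\Psi(x)=x/\sqrt{1+\|x\|^2/h^2}$.

**Corollary 1.** Let $s\ge2$, let the plant lie in $\mathcal P_s$, and let the sites be $h$-balanced. Then (5) holds with $c_x=Ch^{s-1}$ and $c_u=b+Ch^s$, and

$$c_x\|\Psi(x)\|+c_u\|u\|\le b\|u\|+CN^{-2s/n}. \tag{17}$$

Suppose also that $F^{\rm aff}$, with constants $(c_x,c_u)=(0,b)$, has an RCCM $(M,H)$ with rate $\rho$ on $Z$. Then, for all sufficiently large $N$, the same pair is an RCCM with rate $\rho/2$ for $\hat F$. The guarantees of Section II-C hold, and (17) bounds the error term in the tube dynamics (7).

*Proof.* Since $\hat F_0(0)=F_0(0)=0$, the two estimates in (16) give

$$\|\hat F_0(x)-F_0(x)\|\le Ch^{s-1}\min\{h,\|x\|\}.$$

Moreover, $\min\{h,\|x\|\}/\sqrt2\le\|\Psi(x)\|\le h$. The input terms of $\hat F-F^{\rm aff}$ are at most $Ch^s\|u\|$. This proves (5) and (17).

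We have $\|D\Psi\|\le1$. Hence the maps $F_\xi$ and $A_\xi$ for $\hat F$ differ from those for $F^{\rm aff}$ by $O(h^{s-1})$, uniformly on $Z$ and in $\xi$. Since $M$ is uniformly continuous on compact sets, the left-hand side of (6) changes by at most $\rho\alpha_1/2$ in norm when $N$ is large. This gives the rate $\rho/2$. ∎

## IV. Theoretical Analysis

### A. Optimality

Let $\gamma\ge1$ be an integer. We call a dictionary *$\gamma$-local* if each observable other than $1,x$ has a support of diameter at most $\gamma N^{-1/n}$, and each cube of side $N^{-1/n}$ meets at most $\gamma$ of these supports. Finite elements on quasi-uniform meshes are an example.

**Theorem 2.** Fix any dictionary with $N$ observables and any sites, however many.

(a) Let $k\in\{0,1\}$, and fix a reprojection rule, with differentiable predictors if $k=1$. Some plant in $\mathcal P_s$ satisfies

$$\sup_X|D^k(\hat F_0-F_0)|\ge cN^{-2(s-k)/n}.$$

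(b) Some plant in $\mathcal P_s$ satisfies

$$\inf_{B\in\mathbb R^{n\times N}}\ \sup_X|B\Phi-F_0|\ge cN^{-s/n}.$$

If the dictionary is random, some fixed plant satisfies this with probability at least $1/2$.

(c) If the dictionary is $\gamma$-local, then (a) holds with the larger bound $c_\gamma N^{-(s-k)/n}$.

*Proof.* We use one family of plants for all three parts. Given an integer $Q\ge1$, divide $[0,1]^n$ into cubes of half-side $\tau=1/(2\lceil Q^{1/n}\rceil)$. Let $o_1,\dots,o_Q$ be the centers of $Q$ of them. Fix a smooth $\zeta$, compactly supported in $(-1,1)^n$, with $\zeta(t)=1+t_1$ on $[-\frac12,\frac12]^n$. For $a\in[-1,1]^Q$, set $g=0$ and

$$f^a(x)=\varepsilon\tau^s\sum_{l=1}^Qa_l\,\zeta\Big(\frac{x-o_l}{\tau}\Big)e_1 .$$

For a small constant $\varepsilon>0$, all these plants lie in $\mathcal P_s$ and $\lambda:=\varepsilon T_s\tau^{s-1}\le1/4$. The trajectory from $o_l$ stays in the interior of the region where $f^a$ is affine. Hence the flow map $F^a$ satisfies

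$$F^a(o_l)=o_l+\tau(e^{a_l\lambda}-1)e_1,\qquad\partial_1F^a_1(o_l)=e^{a_l\lambda}. \tag{18}$$

For (a), take $Q=(m+1)N^2+1$. The map $a\mapsto(K_0,\dots,K_m)$ is continuous from the boundary of $[-1,1]^Q$ to $\mathbb R^{Q-1}$. By the Borsuk–Ulam theorem, it takes the same value at some pair $a,-a$. The rule returns the same predictor for both plants.

Some $l$ has $|a_l|=1$. By (18), the $k$th derivatives of $F^a$ and $F^{-a}$ at $o_l$ differ by at least $2\tau^{1-k}\sinh\lambda\ge2\varepsilon T_s\tau^{s-k}$. The error is at least half of this for one of the two plants.

For (b), take $Q=4N$. Let $V\subset\mathbb R^Q$ be the span of the observables restricted to the centers. For $a\in\{-1,1\}^Q$, we have $e^{a_l\lambda}=\cosh\lambda+a_l\sinh\lambda$. The dictionary contains $1$ and $x_1$, so (18) gives

$$\inf_B\sup_X|B\Phi-F^a|\ge\tau\sinh\lambda\cdot\frac{\operatorname{dist}(a,V)}{\sqrt Q},$$

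where the distance is Euclidean. For uniformly random signs, $\operatorname{dist}(a,V)^2$ is at most $Q$ and has mean $Q-\dim V\ge3Q/4$. It is therefore at least $Q/2$ with probability at least $1/2$. This proves the claim for a fixed dictionary. Fubini's theorem gives it for a random one.

For (c), let $Q\ge N$. Then $|F^a(x)-x|\le2\tau\le N^{-1/n}$. An entry of $\mathbf Y\mathbf X^\top$ that pairs two local observables thus vanishes unless their supports are within distance $N^{-1/n}$. Each support has at most $\gamma(\gamma+3)^n$ such neighbors.

Including the rows and columns of $1,x$ and all inputs, only a fixed set of at most $C_\gamma N$ entries can be nonzero, with an integer $C_\gamma\ge1$. These entries determine $K_i=\mathbf Y\mathbf X^\top G_i^+$. The argument for (a) applies to them with $Q=C_\gamma N+1$. ∎

*Remark 2.* The lifted residual $\Phi(F_0(x))-K\Phi(x)$ contains $F_0(x)-\Pi K\Phi(x)$ as a block. By (b), its worst-case supremum is at least $cN^{-s/n}$, whatever matrix $K$ is used. Every valid bound $c_x\|\Phi(x)-\Phi(0)\|$ on that residual has the same limitation. The residual can thus exceed the attainable prediction error by a factor of order $N^{s/n}$.

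### B. Random Fourier Features

The doubling also occurs for a standard dictionary [18], [19]. Let $s=1$. Draw $\omega_1,\dots,\omega_D$ and $\omega'_1,\dots,\omega'_D$ independently from the normal distribution with mean zero and covariance $h^{-2}I$.

Let $\Phi_1$ collect the functions $\cos(\omega_l^\top x)$ and $\sin(\omega_l^\top x)$. Define $\Phi_2$ in the same way from the $\omega'_l$. The dictionary is $\Phi=(1,x,\Phi_1,\Phi_2)$, so $N=4D+n+1$.

Let $z(x)$ be the $\Phi_2$ block of $K_iG_i\,(0,0,\Phi_1(x),0)$. We use the closest-point reprojection

$$\hat F_i(x)\in\operatorname*{arg\,min}_{y\in Y}\|\Phi_2(y)-z(x)\|. \tag{19}$$

**Theorem 3.** There is a constant $C_1$ with the following property. Fix a plant in $\mathcal P_1$, an index $i$, $h$-balanced sites, and $\beta\in(0,1)$. Let $D=\lceil C_1h^{-n/2}\log(2/(h\beta))\rceil$. With probability at least $1-\beta$ over the frequencies, every selection in (19) satisfies

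$$\sup_X|\hat F_i-F_i|\le Ch\le C\Big(\frac{\log(N/\beta)}{N}\Big)^{2/n}.$$

*Proof.* Put $\kappa(t)=e^{-\|t\|^2/(2h^2)}$ and $\kappa_1(t)=D^{-1}\sum_l\cos(\omega_l^\top t)$. Define $\kappa_2$ likewise from the $\omega'_l$. Since $\|\Phi_2(y)\|$ is constant, (3) shows that (19) maximizes

$$S(x,y)=\frac1q\sum_j\kappa_1(x-x^j)\,\kappa_2(y-y^j).$$

Its expectation is $\bar S(x,y)=q^{-1}\sum_j\kappa(x-x^j)\kappa(y-y^j)$.

By balance and (1), every cube of side $h$ contains at most $Cq$ sites and at most $Cq$ successors. Hence, for every $t\in\mathbb R^n$,

$$\sum_j\sqrt{\kappa(t-x^j)}\le Cq,\qquad\sum_j\sqrt{\kappa(t-y^j)}\le Cq,\qquad d\le Cqh^{-n}. \tag{20}$$

The sites in a cell containing $x$ give $\bar S(x,F_i(x))\ge c_0:=e^{-n(1+L^2)/2}$.

Suppose that $|y-F_i(x)|\ge2LBh$. Then every $j$ satisfies $|x-x^j|\ge Bh$ or $|y-y^j|\ge Bh$. By (20), $\bar S(x,y)\le Ce^{-B^2/4}$. Choose the constant $B$ so that this is at most $c_0/4$.

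By Lemma 3 in the Appendix, $|S-\bar S|\le c_0/4$ on $X\times Y$ with probability at least $1-\beta$. On this event, every maximizer lies within $2LBh$ of $F_i(x)$. The second inequality follows from $h^{-n/2}\le N\le Ch^{-n/2}\log(2/(h\beta))$. ∎

*Remark 3.* By Theorem 2(b), linear read-outs of this dictionary are limited to the order $N^{-1/n}$. The predictor (19) need not be continuous, and we do not claim Corollary 1 for it.

## V. Conclusion

For sampled $C^s$ control-affine systems, noise-free data, and plant-independent dictionaries, $N\times N$ Koopman matrices determine the constant-input flow maps to the sharp worst-case order $N^{-2s/n}$. Coordinate reprojection reaches at most half of this exponent. The optimal predictor has a deterministic proportional error bound on balanced data, and its lifting dimension is at most of the order of the square root of the sample size. Under the RCCM hypothesis of Corollary 1, it can be used directly in contraction-based TMPC.

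The analysis is asymptotic, and we report no numerical experiments. Measurement noise, numerical conditioning, and the attainability of the optimal order by closest-point reprojection for $s>1$ are not addressed.

## Appendix: Concentration of the Score

**Lemma 3.** In the setting of Theorem 3, for every $\epsilon\in(0,1]$ there is a constant $C_1\ge2$, depending also on $\epsilon$, such that $\sup_{X\times Y}|S-\bar S|\le\epsilon$ with probability at least $1-\beta$.

*Proof.* Let $\|\cdot\|_p$ denote the $L^p$ norm of a random variable. We use Rosenthal's inequality in the form of [20, Thm. 4.1]. For i.i.d. real variables $\xi_l$ and $p\ge2$, it gives, with an absolute constant,

$$\Big\|\frac1D\sum_{l=1}^D(\xi_l-\mathbb E\xi_l)\Big\|_p\le C\sqrt{\frac pD}\,\|\xi_1\|_2+C\,\frac pD\,\Big\|\max_l|\xi_l|\Big\|_p. \tag{21}$$

Put $r=h^{-n/2}$. Let $p\ge\max\{2,\log r\}$, $A\ge1$, and $D=\lceil Arp\rceil$. Then

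$$p/D\le1/(Ar),\qquad D^{1/p}\le C\sqrt A .$$

The constants $C$ below do not depend on $A$ or $p$.

We first record a variance bound. Let the points $t^j$ be either the sites or the successors, and let $\omega$ be one random frequency. For real numbers $v_j$ and any $t$,

$$\mathbb E\Big(\frac1q\sum_jv_j\cos\big(\omega^\top(t-t^j)\big)\Big)^2\le\frac1{q^2}\sum_{j,j'}v_jv_{j'}\,\kappa(t^j-t^{j'})\le\frac Cq\sum_jv_j^2. \tag{22}$$

The first step bounds a real part by a modulus. The second bounds the spectral norm of the kernel matrix by its largest row sum and uses (20).

Fix $(x,y)$, and write $S-\bar S=E_1+E_2$, where

$$E_1=\frac1q\sum_j(\kappa_1-\kappa)(x-x^j)\,\kappa(y-y^j),\qquad
E_2=\frac1q\sum_j\kappa_1(x-x^j)\,(\kappa_2-\kappa)(y-y^j).$$

By (20), $E_1$ is a centered average of $D$ i.i.d. variables bounded by $C$. Thus $\|E_1\|_p\le C/\sqrt A$.

Conditionally on the $\omega_l$, the term $E_2$ is the centered average of the variables $\Xi(\omega'_l)$, where

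$$\Xi(\omega')=\frac1q\sum_j\kappa_1(x-x^j)\cos\big(\omega'^\top(y-y^j)\big).$$

Let $V=\mathbb E_{\omega'}\Xi^2$. Inequality (21) gives $\|\kappa_1(t)-\kappa(t)\|_p\le C\sqrt{p/D}$. Together with (20) and (22), this yields

$$\|V\|_{p/2}\le\frac Cq\sum_j\|\kappa_1(x-x^j)\|_p^2\le C\big(1+r^2p/D\big)\le Cr .$$

For fixed $\omega'$, the variable $\Xi$ is itself an average of $D$ i.i.d. functions of the $\omega_l$. By (20) and (22), each has mean at most $C$ in modulus, second moment at most $Cr^2$, and modulus at most $Cr^2$. Hence (21) gives

$$\|\Xi\|_p\le C\big(1+r\sqrt{p/D}+r^2p/D\big)\le Cr .$$

Apply (21) conditionally to $E_2$, bound the $p$th power of the maximum by the sum of the $p$th powers, and integrate over the $\omega_l$. We obtain

$$\|E_2\|_p\le C\sqrt{p/D}\,\|V\|_{p/2}^{1/2}+C\,(p/D)\,D^{1/p}\|\Xi\|_p\le C/\sqrt A .$$

Choose $A$ so large that $\|S-\bar S\|_p\le\epsilon/(2e)$. Markov's inequality then shows that $|S-\bar S|>\epsilon/2$ at the fixed point $(x,y)$ with probability at most $e^{-p}$.

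It remains to pass to all points. The Lipschitz constant of $S-\bar S$ is at most

$$\frac dq\Big(\frac1D\sum_l\big(\|\omega_l\|+\|\omega'_l\|\big)+\frac2h\Big).$$

Its expectation is at most $Ch^{-n-1}$. With probability at least $1-\beta/2$, it is therefore at most $Ch^{-n-1}/\beta$. On this event, it suffices to have the bound $\epsilon/2$ on a fixed net of $X\times Y$ with at most $(C/(\epsilon\beta h^{n+1}))^{2n}$ points.

Take $p=C'\log(2/(h\beta))$ with $C'$ sufficiently large, depending on $\epsilon$. Then $p\ge\max\{2,\log r\}$, and the union bound over the net is at most $\beta/2$. The claim follows with $C_1=AC'$. ∎

## References

[1] Y. Higuchi and K. Sato, "Contraction-based model predictive control using bilinear Koopman realizations with proportional error bounds," arXiv:2609.34844, 2026.

[2] R. Strässer, M. Schaller, K. Worthmann, J. Berberich, and F. Allgöwer, "SafEDMD: A certified learning architecture tailored to data-driven control of nonlinear dynamical systems," arXiv:2402.03145, 2024.

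[3] M. O. Williams, I. G. Kevrekidis, and C. W. Rowley, "A data-driven approximation of the Koopman operator: Extending dynamic mode decomposition," *J. Nonlinear Sci.*, vol. 25, 2015.

[4] R. Strässer, K. Worthmann, I. Mezić, J. Berberich, M. Schaller, and F. Allgöwer, "An overview of Koopman-based control: From error bounds to closed-loop guarantees," arXiv:2509.02839, 2025.

[5] P. van Goor, R. Mahony, M. Schaller, and K. Worthmann, "Reprojection methods for Koopman-based modelling and prediction," in *Proc. IEEE Conf. Decision and Control*, 2023.

[6] C. Zhang and E. Zuazua, "A quantitative analysis of Koopman operator methods for system identification and predictions," *C. R. Mécanique*, vol. 351, 2023.

[7] F. Köhne, F. M. Philipp, M. Schaller, A. Schiela, and K. Worthmann, "$L^\infty$-error bounds for approximations of the Koopman operator by kernel extended dynamic mode decomposition," *SIAM J. Appl. Dyn. Syst.*, vol. 24, 2025.

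[8] R. Strässer, M. Schaller, J. Berberich, K. Worthmann, and F. Allgöwer, "Kernel-based error bounds of bilinear Koopman surrogate models for nonlinear data-driven control," *IEEE Control Syst. Lett.*, vol. 9, 2025.

[9] D. Fassler, R. Morris, J. Bramburger, and S. Brugiapaglia, "Finite-data error bounds for approximating the Koopman operator: Sampling measures, super-polynomial convergence and regularization," arXiv:2609.31817, 2026.

[10] T. de Jong and M. Lazar, "Tube MPC for bilinear Koopman models using robust control contraction metrics," arXiv:2607.29538, 2026.

[11] D. J. Willshaw, O. P. Buneman, and H. C. Longuet-Higgins, "Non-holographic associative memory," *Nature*, vol. 222, 1969.

[12] E. Nichani, J. D. Lee, and A. Bietti, "Understanding factual recall in transformers via associative memories," in *Proc. Int. Conf. Learning Representations*, 2025.

[13] G. Dasarathy, P. Shah, B. N. Bhaskar, and R. D. Nowak, "Sketching sparse matrices, covariances, and graphs via tensor products," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

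[14] P. Pal and P. P. Vaidyanathan, "Nested arrays: A novel approach to array processing with enhanced degrees of freedom," *IEEE Trans. Signal Process.*, vol. 58, 2010.

[15] J. Lu, Z. Shen, H. Yang, and S. Zhang, "Deep network approximation for smooth functions," *SIAM J. Math. Anal.*, vol. 53, 2021.

[16] R. A. DeVore, R. Howard, and C. Micchelli, "Optimal nonlinear approximation," *Manuscripta Math.*, vol. 63, 1989.

[17] H. Wendland, *Scattered Data Approximation*. Cambridge Univ. Press, 2005.

[18] A. Rahimi and B. Recht, "Random features for large-scale kernel machines," in *Advances in Neural Information Processing Systems*, 2007.

[19] F. Nüske and S. Klus, "Efficient approximation of molecular kinetics using random Fourier features," *J. Chem. Phys.*, vol. 159, 2023.

[20] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Ann. Probab.*, vol. 22, 1994.
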